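# A Short Proof of the Stability of $K$-Means Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short proof of the theorem of Rakhlin and Caponnetto that $K$-means clustering, and empirical risk minimization over any bounded Donsker class, is stable under changes of $o(\sqrt n)$ of the $n$ samples, however many minimizers the expected error has. The proof adds fresh points to the sample. Two distant almost-minimizers would then lower the expected minimum of the empirical average, and an averaging argument shows that this quantity cannot decrease. No Gaussian process, strong approximation or covering number is needed. The argument also gives a rate: for data in a ball of radius $R$, changing $s$ points moves the $K$-means solution by $O(R^2\sqrt{Ks}\,n^{-1/4})$ in expected $L_1$ distance, in every dimension and for every distribution. Finally, we deduce stability of the cluster centers for every distribution with a density.

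## 1 Introduction

A clustering is of little use if a few new observations can overturn it. Rakhlin and Caponnetto [1] determined how many observations this takes for $K$-means. When the expected error has one minimizer, even redrawing the whole sample has a vanishing effect. Their main theorem covers all distributions, including those with infinitely many minimizers: changing $o(\sqrt n)$ of the $n$ points always has a vanishing effect. The order $\sqrt n$ cannot be improved.

The difficult step in [1] is quoted from Caponnetto and Rakhlin [2], who showed that the almost-minimizers of the empirical error over a Donsker class form a set of vanishing diameter. That proof couples the empirical process with its Gaussian limit and covers the class by small balls. It then rules out near-ties between distant balls by a quantitative form of a uniqueness argument of Kim and Pollard [3]. Rates are obtained in [2] under additional entropy and strong approximation assumptions.

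Near-maximizers of Gaussian processes are now better understood, through the work of Block et al [4, 5] and the sharp bounds of Ota [6]. To apply such bounds here, one must still pass from the sample to a Gaussian limit. Direct arguments are available for finite classes of classifiers [7] and for least squares over convex classes [8], but $K$-means falls under neither case.

We work with the sample itself. Suppose two functions at distance $D$ both have total loss within $s$ of the minimum. Draw $k$ more points and keep whichever function does better on them. This choice gains an amount of order $D\sqrt k$. However, the expected minimal loss per point cannot decrease as the sample grows. The gain must therefore be offset by the tolerance $s$ and by the optimism of the empirical error, which is $O(1/\sqrt n)$ for each new point. Hence
$$D\lesssim \frac{s}{\sqrt k}+\sqrt{\frac kn},$$
and both terms are small when $s^2\ll k\ll n$. Lemmas 4.1 and 4.2 carry this out, using only Jensen's and Hölder's inequalities.

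The ingredients have precedents. Monotonicity of the expected empirical minimum is well known in stochastic programming [9, 10]. Ding, Eldan and Zhai [11, Lemma 2.3] control the near-maximizers of a centered Gaussian field by testing them against an independent copy, and our fresh sample plays the role of that copy. To our knowledge, these two ideas have not previously been combined to prove the stability theorem.

Theorem 4.1 and Corollary 4.1 below contain the main results of [1], which carry the same numbers there. For completeness, we also prove the two accompanying propositions of [1]. No result of [1] or [2] is used.

## 2 Preliminaries

Let $P$ be a probability measure on a space $\mathcal Z$, and let $\mathcal F$ be a uniformly bounded class of measurable functions on $\mathcal Z$. We write $Pf=\int f\,dP$ and $\|f\|_q=\|f\|_{L_q(P)}$. For a sample $S=(Z_1,\dots,Z_n)$, put
$$\Sigma_S f=\sum_{i=1}^n f(Z_i),\qquad L(S)=\inf_{f\in\mathcal F}\Sigma_Sf,\qquad \Delta(S)=\sup_{f\in\mathcal F}\Big(Pf-\frac1n\Sigma_Sf\Big).$$
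Throughout, $S$ is i.i.d. according to $P$. Unions and symmetric differences of samples count points with multiplicity. The letters $\sigma_i$ denote independent uniform signs, independent of everything else.

We call $\mathcal F$ *measurable* if $L$ and $\Delta$ are measurable for every sample size, as they are when $\mathcal F$ is countable. For quantities that are not measurable, probability and expectation are understood in the outer sense.

**Definition 2.1.** *For $s\ge0$, the set of $s$-almost-minimizers is*
$$\mathcal M_s(S)=\{f\in\mathcal F:\ \Sigma_Sf\le L(S)+s\}.$$
*Its diameter in $L_1(P)$ is denoted by $D_s(S)$.*

This diameter controls stability. Suppose the functions take values in $[0,1]$, and let $T$ be any sample with $|S\triangle T|\le s$. Let $f^{(S)}$ and $f^{(T)}$ minimize $\Sigma_S$ and $\Sigma_T$ over $\mathcal F$. For every $f\in\mathcal F$,
$$\Sigma_S(f^{(T)}-f)\le \Sigma_T(f^{(T)}-f)+s\le s.$$
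Thus both minimizers belong to $\mathcal M_s(S)$, and
$$\|f^{(S)}-f^{(T)}\|_1\le D_s(S).\tag{1}$$
The sample $T$ may depend on $S$ in any way.

In the $K$-means problem, $\mathcal Z$ is a closed subset of the Euclidean ball $B_2(0,R)\subset\mathbb R^m$. The centers range over a closed set $\mathcal C$ with $\mathcal Z\subseteq\mathcal C\subseteq B_2(0,R)$. The choice $\mathcal C=\mathcal Z$ gives the class in [1], and the whole ball gives unconstrained $K$-means. A *$K$-means solution* for $S$ is a tuple $A=(a_1,\dots,a_K)\in\mathcal C^K$ minimizing $\Sigma_Sh_A$, where
$$h_A(z)=\min_{1\le j\le K}\|z-a_j\|^2,\qquad \mathcal H_K=\{h_A: A\in\mathcal C^K\}.$$
These functions take values in $[0,4R^2]$ and satisfy
$$\sup_{z\in\mathcal Z}|h_A(z)-h_B(z)|\le4R\max_j\|a_j-b_j\|.\tag{2}$$
Since $\mathcal C^K$ is compact, minimizers exist. Moreover, $\mathcal H_K$ has a countable uniformly dense subclass, so it is measurable.

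## 3 Uniform Deviations for $\mathcal H_K$

To apply our argument to $K$-means, we need to know that $\mathbb E\Delta(S)=O(1/\sqrt n)$. This estimate is standard, and its dimension-free form is due to Biau, Devroye and Lugosi [12]. We include the calculation.

**Lemma 3.1.** *For the class $\mathcal H_K$, we have $\mathbb E\Delta(S)\le 6KR^2/\sqrt n$.*

*Proof.* For a class $\mathcal G$, let $\mathcal R(\mathcal G)=\mathbb E_\sigma\sup_{g\in\mathcal G}\sum_i\sigma_ig(Z_i)$. We use two textbook inequalities [13, Lemmas 26.2 and 26.9]. Symmetrization gives $\mathbb E\Delta(S)\le\frac2n\mathbb E\mathcal R(\mathcal H_K)$. Contraction gives $\mathcal R(\phi\circ\mathcal G)\le\mathcal R(\mathcal G)$ for every $1$-Lipschitz $\phi:\mathbb R\to\mathbb R$.

Expanding $\|z-a\|^2$, we find
$$\mathcal R(\mathcal H_1)\le2R\,\mathbb E_\sigma\Big\|\sum_i\sigma_iZ_i\Big\|+R^2\,\mathbb E_\sigma\Big|\sum_i\sigma_i\Big|\le3R^2\sqrt n.$$
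For $K\ge2$, each member of $\mathcal H_K$ has the form $\min(g,h)=\frac12(g+h-|g-h|)$ with $g\in\mathcal H_{K-1}$ and $h\in\mathcal H_1$. Contraction with $\phi(t)=-|t|$ gives $\mathcal R(\mathcal H_K)\le\mathcal R(\mathcal H_{K-1})+\mathcal R(\mathcal H_1)$. Hence $\mathcal R(\mathcal H_K)\le3KR^2\sqrt n$. $\square$

## 4 Almost-Minimizers and Stability

We first dispose of the case of a unique minimizer, by the classical consistency argument (see Pollard [14]). Let $h^*$ minimize $Ph$ over $\mathcal H_K$, and put $r(A)=Ph_A-Ph^*\ge0$. A $K$-means solution $A$ for $S$ satisfies $Ph_A\le\frac1n\Sigma_Sh^*+\Delta(S)$. Therefore, whether or not $h^*$ is unique,
$$\mathbb E\,r(A)\le\mathbb E\Delta(S)\to0.\tag{3}$$
We combine this with a simple fact. If $\varphi,\psi\ge0$ are continuous on a compact space and $\varphi$ vanishes wherever $\psi$ does, then
$$\psi(X_n)\xrightarrow{P}0\quad\text{implies}\quad\varphi(X_n)\xrightarrow{P}0.\tag{4}$$
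Indeed, for each $\delta>0$, the function $\psi$ is bounded away from zero on the compact set $\{\varphi\ge\delta\}$.

**Proposition 4.1.** *Suppose that $h^*$ is unique up to $P$-null sets. If $A$ and $B$ are $K$-means solutions for two i.i.d. samples of size $n$, then $\|h_A-h_B\|_1\xrightarrow{P}0$.*

*Proof.* The functions $\psi=r$ and $\varphi(A)=\|h_A-h^*\|_1$ are continuous by (2), and $\varphi$ vanishes wherever $\psi$ does. By (3) and (4), both $h_A$ and $h_B$ tend to $h^*$ in probability. $\square$

Without uniqueness, order $\sqrt n$ changes can move the solution. The following example is a version of the one in [1].

**Example 1.** Let $K=1$, and let $P$ be uniform on $\mathcal Z=\mathcal C=\{x_1,x_2\}$. The optimal center is the more frequent point. Let $Y$ be the number of copies of $x_1$ in $S$ minus the number of copies of $x_2$, and fix $c>0$. If $0<|Y|\le c\sqrt n$, form $T$ by switching $|Y|$ uniformly chosen majority points to the other value, which turns $Y$ into $-Y$. Otherwise let $T=S$. By symmetry $T$ is also i.i.d., and $|S\triangle T|\le2c\sqrt n$. The majority is reversed with probability tending to $\mathbb P(|N(0,1)|\le c)>0$, and in that case $\|h_A-h_B\|_1=\|x_1-x_2\|^2$.

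We now prove that $o(\sqrt n)$ changes are always harmless. The first lemma says that $k$ fresh points separate two functions by at least a constant times $\sqrt k$ times their distance. It is a standard inequality of Khintchine type.

**Lemma 4.1.** *Let $W=(W_1,\dots,W_k)$ be i.i.d. according to $P$. For every bounded measurable $u$,*
$$\mathbb E|\Sigma_Wu|\ge\frac{\sqrt k}{5}\,\|u\|_1.$$

*Proof.* For $Y=\sum_{i\le k}\sigma_i$, Hölder's inequality gives $k^3=(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$. Since $\mathbb EY^4\le3k^2$, we have $\mathbb E|Y|\ge\sqrt{k/3}$.

Let $W'$ be an independent copy of $W$. The differences $d_i=u(W_i)-u(W_i')$ are independent and symmetric. By Jensen's inequality, applied twice,
$$2\,\mathbb E|\Sigma_Wu|\ge\mathbb E\Big|\sum_i d_i\Big|=\mathbb E\Big|\sum_i\sigma_i|d_i|\Big|\ge\mathbb E|Y|\cdot\mathbb E|d_1|\ge\sqrt{k/3}\;\|u-Pu\|_1.$$
Also $\mathbb E|\Sigma_Wu|\ge k|Pu|\ge\sqrt k\,|Pu|$. The claim follows from $\|u\|_1\le\|u-Pu\|_1+|Pu|$ and $2\sqrt3+1<5$. $\square$

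The second lemma is the main step.

**Lemma 4.2.** *Let $\mathcal F$ be a measurable class of functions with values in $[0,1]$. Suppose that $\mathbb E\Delta(S)\le C/\sqrt n$ for some $C\ge1$. Then, for every $s\ge1$,*
$$\mathbb E D_s(S)\le40\Big(\frac{Cs}{\sqrt n}\Big)^{1/2}.$$

*Proof.* Let $W$ consist of $k$ further i.i.d. points. We estimate $L(S\cup W)$ from both sides.

For each $f$, the quantity $\frac1{n+k}\Sigma_{S\cup W}f$ is the average of $\frac1n\Sigma_Uf$ over the $\binom{n+k}{n}$ subsamples $U$ of size $n$. Each $U$ has the law of $S$, and $\Sigma_Uf\ge L(U)$. Taking the infimum over $f$ and then expectations gives
$$\mathbb EL(S\cup W)\ge\Big(1+\frac kn\Big)\mathbb EL(S).\tag{5}$$

Now fix $S$ and $f,g\in\mathcal M_s(S)$. Using whichever of the two does better on $W$, we get
$$L(S\cup W)\le L(S)+s+\tfrac12\Sigma_W(f+g)-\tfrac12|\Sigma_W(f-g)|.$$
By the definition of $\Delta$, both $Pf$ and $Pg$ are at most $\frac1n(L(S)+s)+\Delta(S)$. Integrate over $W$, apply Lemma 4.1 to $f-g$, and take the supremum of $\|f-g\|_1$ over $f,g\in\mathcal M_s(S)$. This yields
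$$\frac{\sqrt k}{10}\,D_s(S)\le\Big(1+\frac kn\Big)\big(L(S)+s\big)+k\Delta(S)-\mathbb E_WL(S\cup W).$$
The right-hand side is measurable in $S$. By (5), its two terms involving $L$ together have nonpositive expectation. Therefore
$$\mathbb ED_s(S)\le10\left(\frac s{\sqrt k}+\sqrt k\Big(\frac sn+\frac C{\sqrt n}\Big)\right).\tag{6}$$

It remains to choose $k$. Since $D_s\le1$, we may assume $Cs\le\sqrt n$. Then $s/n\le C/\sqrt n$ and $x=s\sqrt n/C\ge1$. With $k=\lceil x\rceil\in[x,2x]$, the right-hand side of (6) is at most $10(1+2\sqrt2)(Cs/\sqrt n)^{1/2}$. $\square$

Together with (1) and Lemma 3.1, this already settles the $K$-means case (Corollary 4.1 below). For the general theorem, recall that $\mathcal F$ is *$P$-Donsker* if the process $\nu_nf=(\Sigma_Sf-nPf)/\sqrt n$ converges weakly in $\ell^\infty(\mathcal F)$ to a tight limit. For a uniformly bounded class, this has two standard consequences [15, Sections 1.5 and 2.1]:

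(a) $\sup_{f\in\mathcal F}|\nu_nf|$ is bounded in probability.

(b) $\mathcal F$ is totally bounded in $L_2(P)$, and $\sup\{|\nu_n(f-g)|:f,g\in\mathcal F,\ \|f-g\|_2\le\delta_n\}\xrightarrow{P}0$ whenever $\delta_n\to0$.

We use (b) only to avoid a measurability assumption.

**Theorem 4.1.** *Let $\mathcal F$ be uniformly bounded and $P$-Donsker, and let $s_n=o(\sqrt n)$. Then $D_{s_n}(S)\xrightarrow{P}0$. In particular, empirical minimizers over $S$ and over any sample $T$ with $|S\triangle T|=o(\sqrt n)$ satisfy*
$$\|f^{(S)}-f^{(T)}\|_{1}\xrightarrow{P}0.$$

*Proof.* Shift and rescale the functions to take values in $[0,1]$, and enlarge $s_n$ so that $s_n\ge1$. By (1), it suffices to prove the first claim.

Suppose first that $\mathcal F$ is measurable. Replacing one point changes $\sqrt n\,\Delta(S)$ by at most $1/\sqrt n$. The Efron–Stein inequality bounds the variance by the sum of the $n$ squared changes, so $\operatorname{Var}(\sqrt n\,\Delta(S))\le1$. By Chebyshev's inequality and (a), the means $\sqrt n\,\mathbb E\Delta(S)$ are bounded. Lemma 4.2 now gives $\mathbb ED_{s_n}(S)\to0$.

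In general, choose a countable $L_2(P)$-dense subclass $\mathcal F_0\subseteq\mathcal F$. By (b), there is a deterministic sequence $t_n=o(\sqrt n)$ such that, with probability tending to one,
$$|\Sigma_S(f-g)|\le1+\sqrt n\,|\nu_n(f-g)|\le t_n\quad\text{for all }f,g\in\mathcal F\text{ with }\|f-g\|_2\le1/n.$$
On this event, every member of $\mathcal M_{s_n}(S)$ is within $1/n$ of an $(s_n+t_n)$-almost-minimizer over $\mathcal F_0$. The measurable case, applied to $\mathcal F_0$, completes the proof. $\square$

For functions bounded by one in absolute value, $\|u\|_2^2\le\|u\|_1$. The theorem therefore also holds in $L_2(P)$, the norm used in [2]. For $K$-means we obtain an explicit bound, with no reference to Donsker classes.

**Corollary 4.1.** *Let $A$ and $B$ be $K$-means solutions for $S$ and $T$, where $|S\triangle T|\le s$ and $s\ge1$. Then*
$$\mathbb E\|h_A-h_B\|_1\le200\,R^2\Big(\frac{Ks}{\sqrt n}\Big)^{1/2}.$$
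*In particular, $\|h_A-h_B\|_1\xrightarrow{P}0$ if $s=o(\sqrt n)$.*

*Proof.* By Lemma 3.1, the class $\mathcal H_K/(4R^2)$ satisfies the hypotheses of Lemma 4.2 with $C=3K/2$. Apply (1), and note that $160\sqrt{3/2}<200$. $\square$

## 5 Stability of the Cluster Centers

It remains to pass from the functions $h_A$ to the centers. The numbering of the centers is arbitrary, so we compare two solutions after matching them.

**Definition 5.1.** *For $A,B\in\mathcal C^K$, let*
$$d(A,B)=\min_\pi\max_{1\le i\le K}\|a_i-b_{\pi(i)}\|,$$
*where $\pi$ ranges over the permutations of $\{1,\dots,K\}$.*

This distance dominates the Hausdorff distance between the two sets of centers, which is the quantity estimated in the proof of Lemma 5.1 of [1]. Once $B$ is numbered according to the best matching, the distance $d_{\max}$ of [1] is at most $2d(A,B)$. The result in [1] assumes a density bounded away from zero. We only need the density to exist.

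**Lemma 5.1.** *Suppose $P$ has a density with respect to Lebesgue measure. If $r(A)=0$ and $\|h_A-h_B\|_1=0$, then $d(A,B)=0$.*

*Proof.* Let $V_i$ be the set of points strictly closer to $a_i$ than to every $a_j$ with $j\ne i$. We claim that $P(V_i)>0$. This is clear for $K=1$. If $K\ge2$ and $P(V_i)=0$, then deleting $a_i$ leaves $h_A$ unchanged almost everywhere. The support of $P$ is an infinite subset of $\mathcal C$, so it contains a point $x$ that is not a center of $A$. Replacing $a_i$ by $x$ does not increase $h_A$ outside a null set, and strictly decreases it near $x$. This contradicts $r(A)=0$ and proves the claim. In particular, the $a_i$ are distinct.

For almost every $z\in V_i$, we have $\|z-a_i\|^2=h_A(z)=h_B(z)$. Hence, for some $j$, the set $\{z:\|z-a_i\|=\|z-b_j\|\}$ has positive probability. Unless $a_i=b_j$, this set lies in a hyperplane and has probability zero. So each of the $K$ distinct points $a_i$ occurs in $B$. $\square$

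**Proposition 5.1.** *Suppose $P$ has a density with respect to Lebesgue measure. If $A$ and $B$ are $K$-means solutions for $S$ and $T$, and $|S\triangle T|=o(\sqrt n)$, then*
$$d(A,B)\xrightarrow{P}0.$$

*Proof.* On the compact space $\mathcal C^K\times\mathcal C^K$, consider the continuous functions $\varphi=d$ and $\psi(A,B)=r(A)+\|h_A-h_B\|_1$. By Lemma 5.1, $\varphi$ vanishes wherever $\psi$ does. By (3) and Corollary 4.1, $\psi(A,B)\xrightarrow{P}0$. The claim follows from (4). $\square$

## 6 Conclusions

We derived stability under $o(\sqrt n)$ changes by comparing the expected empirical minimum at two sample sizes. The comparison never refers to the minimizers of the expected error, so it treats one, finitely many and infinitely many of them alike. Beyond boundedness and measurability, it asks only that the expected one-sided deviation of the class be $O(1/\sqrt n)$. Any clustering objective with such a bound therefore inherits an explicit stability estimate from Lemma 4.2.
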